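\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Bayes-Optimal Affinity Graphs in Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well convex clustering can estimate centroids when its affinity graph is tuned to the data. For every Gaussian location mixture with bounded centers, however much the components overlap, the best mean squared error converges to the exact Bayes risk. If the centers span an $r$-dimensional affine subspace of $\R^p$, the optimal excess risk is $n^{-1+o(1)}$ when $r\le4$ or $r=p$, and $n^{-4/r+o(1)}$ otherwise. The lower bounds cover all data-dependent weights, and a single tuning rule attains them without knowing the mixture. We also give an explicit graph, built from local counts and distances, that attains the Bayes risk in the limit with the penalty fixed at the noise variance. Finally, every estimator of bounded centroids is matched, uniformly and up to a vanishing error, by convex clustering with suitable affinities. The proofs combine a description of all attainable solutions, an exponential form of Stein's identity, and stopped random walks.
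\end{abstract}

\section{Introduction}\label{sec:intro}

Given a data matrix $X\in\R^{n\times p}$ with rows $X_i$, convex clustering \cite{hocking,lindsten,pelckmans} estimates one centroid per observation by solving
\begin{equation}\label{eq:cc}
\hat U=\argmin_{Y\in\R^{n\times p}}\ \gamma\sum_{i<j}\sqrt{\Phi_{ij}}\,|Y_i-Y_j|+\frac12\|Y-X\|^2 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm. The affinities $\Phi_{ij}\ge0$ form a weighted graph on the observations. This graph is almost always computed from $X$, and it largely decides the quality of the fit.

Existing guarantees concern particular graphs or give sufficient conditions. For uniform affinities, Tan and Witten \cite{tan} bound the mean squared error, and Jiang, Vavasis and Zhai \cite{jiang} recover the cores of well-separated Gaussian components. Sun, Toh and Yuan \cite{sun} give conditions on the weights and the separation under which a partition is recovered. Chi and Steinerberger \cite{chi} show that suitable weights recover a tree. Dunlap and Mourrat \cite{dunlap} prove mean-square consistency for localized weights when the clusters have disjoint supports.

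Our starting point is the work of Rosen and Xu \cite{rosen}, who bound the mean squared error for a general connected graph and interpret the bound through commute times. They obtain convergence for graphs that are independent of the noise and carry information about the true labels. They leave open the analysis of graphs correlated with the noise, and they argue that $\Phi$ should be tuned, perhaps even with $\gamma$ held fixed. Their proposal raises a basic question: \emph{how small can tuning $\Phi$ make the error?}

In fixed dimension, no function of $X$ estimates the centroids of a nontrivial Gaussian mixture with vanishing error. The benchmark is the Bayes risk, which is the error of the posterior mean. Nonparametric empirical Bayes methods approach it at a nearly parametric rate \cite{saha,soloff}; see also \cite{ghosh}. The posterior mean is also known to solve a penalized least squares problem with a possibly nonconvex penalty tailored to the prior \cite{gribonval}. Neither fact says whether \eqref{eq:cc}, which can only pull pairs of centroids together, can reach the benchmark. We know of no earlier result showing that it can for overlapping components, and of no lower bound specific to \eqref{eq:cc} that covers all weights.

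In this article, we answer the question for Gaussian noise in fixed dimension. Theorem \ref{thm:rate} shows that tuned convex clustering attains the Bayes risk and finds the exact exponent of the excess risk. For $m$ affinely independent centers in dimension $p\ge m$, the exponent is the parametric one if and only if $m\le5$. Theorem \ref{thm:explicit} gives an explicit graph that attains the Bayes risk with $\gamma$ equal to the noise variance and with no preliminary fit of the mixture. Theorem \ref{thm:complete} removes the mixture assumption and shows that convex clustering estimators form an asymptotically complete class.

\section{Setup and Attainable Solutions}\label{sec:setup}

We use the Gaussian case of the model in \cite{rosen}, but allow infinitely many centers.

\begin{assumption}\label{as:model}
The data are $X=U+E$. The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of $U$, and $\sigma>0$ is known. The rows of $U$ are independent draws from a compactly supported distribution $\mu$ on $\R^p$. The affine span of the support of $\mu$ has dimension $r$.
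\end{assumption}

Write $\delta=\delta(X)=\EE[U\mid X]$. The solution of \eqref{eq:cc} depends on $(\gamma,\Phi)$ only through the weights $w_{ij}=\gamma\sqrt{\Phi_{ij}}$, and we denote it by $\hat U(w)$.

\begin{definition}[Affinity Rule]
An affinity rule is a measurable map from $X$ to $(\gamma,\Phi)$. Its regret is
\[
\Reg=\frac{\EE\|\hat U-U\|^2-\EE\|\delta-U\|^2}{np}=\frac{\EE\|\hat U-\delta\|^2}{np}.
\]
The infimum of the regret over all affinity rules is $\Reg_n^*$. The set of attainable solutions is $\cR(X)=\{\hat U(w):w\ge0\}$.
\end{definition}

The map $w\mapsto\hat U(w)$ is continuous, by strong convexity of \eqref{eq:cc}. We can therefore enumerate the strictly positive rational weights and take the first one that nearly minimizes the distance to a given target. This shows that
\begin{equation}\label{eq:dist}
np\,\Reg_n^*=\EE\dist^2(\delta,\cR(X)),
\end{equation}
and that requiring connected graphs does not change $\Reg_n^*$.

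Large weights can force any partition, but forcing a good partition is not enough. If $\hat U$ consists of group averages, then $\ip{X-\hat U}{\hat U}=0$. In contrast, Stein's identity \cite{stein} gives $\EE\ip{X-\delta}{\delta}=\EE\|\delta-U\|^2$, which has order $n$ when $r\ge1$. The two inner products differ by $\ip{\delta-\hat U}{X-\delta-\hat U}$, so the regret of such rules is bounded away from zero. A Bayes-optimal graph must exert the right amount of force between distinct centroids.

To describe these forces, we use two further objects.
\begin{itemize}
\item A map $V:\R^p\to\R^p$ is \emph{monotone} if $\ip{V(y)-V(y')}{y-y'}\ge0$ for all $y,y'$. For a matrix $Y$, we write $V(Y)$ for the matrix with rows $V(Y_i)$.
\item For symmetric conductances $b_{ij}\ge0$, let $L_b$ be the graph Laplacian and let $P_b=(I+L_b)^{-1}$. This symmetric stochastic matrix is the transition matrix of the random walk with jump rates $b_{ij}$, stopped at an independent exponential time of mean one.
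\end{itemize}

\begin{proposition}\label{prop:range}
A matrix $Y$ belongs to $\cR(X)$ if and only if
\begin{equation}\label{eq:range}
\ip{X-Y}{V(Y)}\ge0\qquad\text{for every monotone }V.
\end{equation}
Moreover, $P_bX\in\cR(X)$ for every $b\ge0$.
\end{proposition}

The first statement is an instance of the duality between stresses and motions in tensegrity theory \cite{roth}. The second is the reweighting identity behind majorization algorithms for \eqref{eq:cc} \cite{touw}. Both are deterministic, so dependence between $\Phi$ and $E$ causes no difficulty.

Proposition \ref{prop:range} suggests why the posterior mean is nearly attainable. For a fixed smooth monotone $V$ with bounded Jacobian $\nabla V$, Stein's identity gives
\begin{equation}\label{eq:stein}
\EE\ip{X-\delta}{V(\delta)}=\sum_i\EE\tr\big(\nabla V(\delta_i)\Cov(U_i\mid X)\big)\ge0 .
\end{equation}
Thus $\delta$ satisfies each such constraint on average. The main work in our upper bounds is to show that it nearly satisfies all constraints at once.

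\section{Optimal Rates via Stopped Random Walks}\label{sec:rates}

Our main result gives the exponent of $\Reg_n^*$ for every mixture. It requires no separation.

\begin{theorem}\label{thm:rate}
Under Assumption \ref{as:model}, let
\[
\theta=\begin{cases}1&\text{if } r\le4\text{ or }r=p,\\ 4/r&\text{if }5\le r<p.\end{cases}
\]
There are constants $c,C>0$, depending only on $\mu,p,\sigma$, such that for all $n\ge2$,
\[
c\,n^{-\theta}\ \le\ \Reg_n^*\ \le\ C\,n^{-\theta}e^{C\sqrt{\log n}} .
\]
\end{theorem}

The exponent has a random walk interpretation. In the span of the centers, the graph must reproduce the posterior mean, which limits how far its walk may travel. In each orthogonal direction, the same walk must average away pure noise. In our construction the remaining error per direction is $\sigma^2\tr(P_b^2)$, and $(P_b^2)_{ii}$ is the probability that two independent stopped walks from $i$ end at the same node. The relevant Laplacians behave like those of an $r$-dimensional domain, with $k$th eigenvalue of order $k^{2/r}$. The sum $\sum_{k\le n}k^{-4/r}$ changes behavior at $r=4$. The lower bound shows that no other graph improves the exponent.

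The rate can be attained without knowing $\mu$, $r$, or the number of clusters. Let $\hat\delta$ be the posterior mean computed from a nonparametric maximum likelihood estimate of $\mu$. For compactly supported $\mu$, Theorem 8 of \cite{soloff} gives $\EE\|\hat\delta-\delta\|^2\le C(\log n)^C$.

\begin{corollary}\label{cor:tune}
Choose weights $\hat w$ with $\|\hat U(\hat w)-\hat\delta\|\le\dist(\hat\delta,\cR(X))+\sigma$. This one affinity rule has regret $n^{-\theta+o(1)}$ for every $\mu$ in Assumption \ref{as:model}.
\end{corollary}

Indeed, the triangle inequality gives $\|\hat U(\hat w)-\delta\|\le\dist(\delta,\cR(X))+2\|\hat\delta-\delta\|+\sigma$, and \eqref{eq:dist} and Theorem \ref{thm:rate} apply.

\subsection{An Explicit Affinity Graph}

Corollary \ref{cor:tune} uses a preliminary estimate and a search over graphs. Neither is needed to reach the Bayes risk. Fix an integer $K\ge2$ and a width $h>0$. The hyperplanes
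\[
\{y:\ip ky=\sigma l\},\qquad k\in\{-K,\dots,K\}^p\setminus\{0\},\quad l\in\mathbb Z,
\]
divide $\R^p$ into convex cells. Let $n_A$ be the number of observations in cell $A$. For a facet $F$ with unit normal $\nu$, let $W_F$ be the number of observations in the slab $F+[-\sigma h,\sigma h]\nu$, divided by $2\sigma h$. For $X_i\in A$ and $X_j\in B$, define
\begin{equation}\label{eq:graph}
\sqrt{\Phi_{ij}}=\begin{cases}
|X_i-X_j|/(\sigma^2n_A)&\text{if }A=B,\\
W_F/(n_An_B)&\text{if $A\ne B$ share the facet $F$},\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:explicit}
There is $c_p>0$, depending only on $p$, with the following property. Use \eqref{eq:graph} with $K=\lceil n^{c_p}\rceil$ and $h=n^{-1/3}$, and set $\gamma=\sigma^2$. If Assumption \ref{as:model} holds and $\mu$ is supported in the ball $B(0,R)$, then
\[
\Reg\le C n^{-c_p/2}\qquad(n\ge2),
\]
where $C$ depends only on $p,R,\sigma$.
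\end{theorem}

This graph fuses each cell and has bottlenecks on the facets. Its population objective is, up to an additive constant, an upper bound on half the risk of a cellwise constant denoiser. The bound is an equality for gradients of convex functions, and the posterior mean is well approximated by such functions. Hence \eqref{eq:cc} itself finds the Bayes rule. This realizes the suggestion in \cite{rosen} to fix $\gamma$ and let the graph adapt. Facet weights also appear in the Voronoigram \cite{hu}, and surface terms in Stein's formula appear in \cite{mikkelsen}.

\subsection{Bounds for Arbitrary Centroids}

The identity \eqref{eq:stein} does not use independence between rows, and neither does our uniform version of it. Let $\Theta=\{U:\max_i|U_i|\le R\}$, where $R>0$.

\begin{theorem}\label{thm:complete}
Let $X=U+E$, with $E$ as in Assumption \ref{as:model}. There are $c,C>0$, depending only on $p,R,\sigma$, such that the following hold for $n\ge2$ with
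\[
\varepsilon_n=Cn^{-2/(p+2)}(\log n)^{2p+2}.
\]
\begin{enumerate}
\item[(a)] For every distribution of $U$ on $\Theta$, we have $\Reg_n^*\le\varepsilon_n$.
\item[(b)] For every estimator $T(X)$, there is a random choice among finitely many affinity rules, made independently of $X$, such that
\[
\frac{\EE_U\|\hat U-U\|^2}{np}\le\frac{\EE_U\|T-U\|^2}{np}+2\varepsilon_n\qquad\text{for every fixed }U\in\Theta .
\]
\item[(c)] Neither statement holds with $cn^{-2/p}$ in place of $\varepsilon_n$.
\end{enumerate}
\end{theorem}

Part (a) extends to side information, provided that $U$ and the side information are jointly independent of $E$: apply it to the conditional distribution of $U$. The block model graphs of \cite{rosen} are an example. With affinities that depend on both that graph and $X$, convex clustering attains the Bayes risk of the combined observations up to $\varepsilon_n$, for all edge probabilities.

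\section{Discussion and Future Directions}

For centroid estimation in fixed dimension, the form of \eqref{eq:cc} costs nothing in the limit. Any persistent gap to the Bayes risk comes from the choice of weights. The form does limit the speed of convergence when $5\le r<p$. In that range every affinity rule is polynomially slower than nonparametric empirical Bayes.

Several questions remain. The exponent in Theorem \ref{thm:explicit} is small, and we do not claim that the search in Corollary \ref{cor:tune} is efficient. A sparse, quickly computable graph with the optimal exponent would be valuable. For arbitrary priors, Theorem \ref{thm:complete} leaves a gap between the exponents $2/(p+2)$ and $2/p$. Our upper bounds use Gaussian noise, and we have not determined the regret of nearest neighbor affinities. Lastly, our loss is the mean squared error. Since the posterior mean takes infinitely many values when $r\ge1$, the best graph for recovering labels may be a different one.

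\newpage
\appendix
\section{Proofs of main results}

By rescaling, we take $\sigma=1$. Constants $c,C$ may change between lines and depend only on the quantities named in the result being proved. In Lemmas \ref{lem:smooth} and \ref{lem:uniform} they depend only on the dimension. We may assume that $n$ is large, after adjusting constants.

We use two standard facts about monotone maps. A monotone map on $\R^q$ is continuous almost everywhere, and hence measurable \cite{alberti}. A monotone map from a finite subset of $\R^q$ into a closed ball extends to a monotone map from $\R^q$ into the same ball. The latter follows from the Debrunner--Flor extension theorem \cite{debrunner} and Zorn's lemma.

\subsection{Proof of Proposition \ref{prop:range}}

\begin{proof}
We have $Y=\hat U(w)$ exactly when
\begin{equation}\label{eq:kkt}
X_i-Y_i=\sum_jw_{ij}z_{ij}\quad\text{for all }i,
\end{equation}
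where $z_{ij}=-z_{ji}$, $|z_{ij}|\le1$, and $z_{ij}=(Y_i-Y_j)/|Y_i-Y_j|$ whenever $Y_i\ne Y_j$. In that case
\[
\ip{X-Y}{V(Y)}=\sum_{i<j}w_{ij}\ip{z_{ij}}{V(Y_i)-V(Y_j)}\ge0 .
\]
Conversely, by the extension theorem, the matrices $V(Y)$ are exactly the matrices $W$ with $\ip{W_i-W_j}{Y_i-Y_j}\ge0$ for all $i,j$ and with $W_i=W_j$ whenever $Y_i=Y_j$. If \eqref{eq:range} holds, Farkas' lemma gives symmetric $a_{ij}\ge0$ and antisymmetric vectors $v_{ij}$ such that
\[
X_i-Y_i=\sum_{j:Y_j\ne Y_i}a_{ij}(Y_i-Y_j)+\sum_{j:Y_j=Y_i}v_{ij}.
\]
This is \eqref{eq:kkt} with $w_{ij}=a_{ij}|Y_i-Y_j|$ in the first sum and $w_{ij}=|v_{ij}|$ in the second. Finally, $Y=P_bX$ satisfies $X-Y=L_bY$, which is \eqref{eq:kkt} with $w_{ij}=b_{ij}|Y_i-Y_j|$.
\end{proof}

Taking $V$ constant shows that $\hat U$ and $X$ have the same average row. Taking $V(y)=y$ gives $\|\hat U\|\le\|X\|$. The rows of $\hat U$ also lie in the convex hull of the data, since projecting onto that hull cannot increase \eqref{eq:cc}.

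We will need a quantitative version of the proposition, in a general dimension $q$. Let $\cM_D$ be the set of monotone maps on $\R^q$ with $|V|\le2D$ everywhere.

\begin{lemma}\label{lem:dual}
Let $X,Y\in\R^{n\times q}$ have rows of norm at most $D$, and suppose that the rows of $Y$ are distinct. For any conductances $a\ge0$,
\[
\inf_{b\ge a}\frac12\|P_bX-Y\|^2\le\sup_{V\in\cM_D}\Big\{\ip{L_aY-(X-Y)}{V(Y)}-\frac12\|V(Y)\|^2\Big\},
\]
where $b\ge a$ is meant entrywise.
\end{lemma}

\begin{proof}
Put $\Xi_b=L_bY-(X-Y)$ and $\Delta=Y-P_bX=P_b\Xi_b$. Since $P_b^2\preceq P_b$, we have $\|\Delta\|^2\le\ip{\Xi_b}{\Delta}$. Since $P_b$ is stochastic, $|\Delta_i|\le2D$. Therefore
\[
\frac12\|\Delta\|^2\le\max_{W:\,\max_i|W_i|\le2D}\Big\{\ip{\Xi_b}{W}-\frac12\|W\|^2\Big\}.
\]
The expression in braces is affine in $b$ and concave in $W$, and $W$ ranges over a compact convex set. By the minimax theorem, we may exchange $\inf_{b\ge a}$ and $\max_W$. Now $\ip{L_bY}{W}=\sum_{i<j}b_{ij}\ip{Y_i-Y_j}{W_i-W_j}$. Its infimum over $b\ge a$ is $-\infty$ unless all these inner products are nonnegative. In that case the infimum is attained at $b=a$, and $W=V(Y)$ for some $V\in\cM_D$.
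\end{proof}

\subsection{A uniform Stein inequality}

The first lemma shows that the divergence of a smoothed monotone map controls the roughness of the original map. For a bounded monotone $V$ on $\R^q$ and $\xi\sim N(0,I_q)$, define
\[
V_\ell(y)=\EE V(y+\ell\xi),\qquad d_\ell=\operatorname{div}V_\ell .
\]
The map $V_\ell$ is smooth and monotone. Thus the symmetric part of $\nabla V_\ell$ is positive semidefinite, and $d_\ell\ge0$.

\begin{lemma}\label{lem:smooth}
For every bounded monotone $V$ and every $\ell>0$:
\begin{enumerate}
\item[(i)] $|V(y)-V_\ell(y)|\le4\ell\,d_\ell(y)$ for every $y$;
\item[(ii)] $\ip{V(y)-V(y')}{y-y'}\le C\ell^2d_{2\ell}(y'')$ if $y,y',y''$ are within distance $\ell$ of each other;
\item[(iii)] $\int_{B(y,\rho)}d_\ell\le C\rho^qd_\rho(y)$ if $\ell\le\rho/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $W(\xi)=V(y+\ell\xi)-V(y)$. Then $\ip{W(\xi)}{\xi}\ge0$, and differentiating the Gaussian kernel gives $\EE\ip{W(\xi)}{\xi}=\ell d_\ell(y)$. Fix a unit vector $e$. Let $\xi'$ be an independent standard normal vector conditioned on $\ip e{\xi'}>0$. Its mean is $\sqrt{2/\pi}\,e$, and its density is at most twice that of $\xi$. Taking expectations in $\ip{W(\xi)-W(\xi')}{\xi-\xi'}\ge0$ gives
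\[
\sqrt{2/\pi}\,\ip{\EE W(\xi)}{e}\le\EE\ip{W(\xi)}{\xi}+\EE\ip{W(\xi')}{\xi'}\le3\ell d_\ell(y).
\]
This proves (i), because $3\sqrt{\pi/2}<4$.

(ii) By (i) and the bound $v^\top(\nabla V_\ell)v\le|v|^2d_\ell$, the left side is at most $9\ell^2\sup_{B(y'',\ell)}d_\ell$. The functions $d_\ell$ and $d_{2\ell}$ are convolutions of $d_{\ell/2}\ge0$ with Gaussian kernels of variances $3\ell^2/4$ and $15\ell^2/4$. The first kernel, translated by at most $\ell$, is bounded by $C$ times the second. Hence the supremum is at most $Cd_{2\ell}(y'')$.

(iii) The function $d_\rho$ is the convolution of $d_\ell\ge0$ with the Gaussian kernel of variance $\rho^2-\ell^2$. This kernel is at least $c\rho^{-q}$ on $B(0,\rho)$.
\end{proof}

Now let $U\in\R^{n\times q}$ have any compactly supported distribution, and let $X=U+E$ with independent standard Gaussian noise. Write $S=X-\delta(X)$. The Jacobian $\nabla\delta(x)$ is the $nq\times nq$ covariance matrix of $U$ given $X=x$.

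\begin{lemma}\label{lem:uniform}
Let $u(x)=\delta(x)+\eta x$ with $\eta\ge0$, and assume that $\nabla u$ is positive definite everywhere. Put $Y=u(X)$. Let $D\ge1$, $0<\kappa\le1$ and $\rho=\kappa/(32D)$, and define the event
\[
\mathcal A=\big\{\nabla u(X)\succeq\kappa I,\ \max_i|S_i|\le D,\ \max_i|Y_i|\le D\big\}.
\]
On $\mathcal A$, apart from an event of probability at most $n^{-4}$, all $V\in\cM_D$ satisfy
\begin{equation}\label{eq:uniform}
-\ip S{V(Y)}-\frac14\|V(Y)\|^2+\frac\kappa2\sum_id_\rho(Y_i)\le N:=CD^2\Big(\frac{D^2}\kappa\Big)^q\log^{q+1}\frac{nD}\kappa .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: one map.} Fix $V\in\cM_D$, and let $\lambda=1/(64\sqrt qD^2)$. Since $d_\rho\le2D\sqrt q/\rho$, we have $\lambda\kappa d_\rho\le1$. Consider the map $\mathcal T(x)=x+\lambda V_\rho(u(x))$ on $\R^{n\times q}$. It is injective, because for $x\ne x'$,
\[
\ip{\mathcal T(x)-\mathcal T(x')}{u(x)-u(x')}\ge\ip{x-x'}{u(x)-u(x')}>0 .
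\]
Its Jacobian is $I+AH$, where $H=\nabla u$ and $A$ is block diagonal with blocks $\lambda\nabla V_\rho(u_i(x))$. Let $A_s\succeq0$ be the symmetric part of $A$. Adding a skew-symmetric matrix to a positive definite matrix cannot decrease its determinant, so
\[
\det(I+AH)=\det(I+H^{1/2}AH^{1/2})\ge\det(I+H^{1/2}A_sH^{1/2})=\det(I+A_s^{1/2}HA_s^{1/2}).
\]
In particular the determinant is positive. On $\mathcal A$ it is at least
\[
\det(I+\kappa A_s)\ge\prod_i\big(1+\lambda\kappa d_\rho(Y_i)\big)\ge\exp\Big(\frac{2\lambda\kappa}3\sum_id_\rho(Y_i)\Big),
\]
where we used $\log(1+s)\ge2s/3$ for $0\le s\le1$.

Let $f_X$ be the density of $X$. For all $x,v\in\R^{n\times q}$, Jensen's inequality gives
\[
\frac{f_X(x+v)}{f_X(x)}=\EE\big[e^{-\ip v{x-U}-\|v\|^2/2}\mid X=x\big]\ge e^{-\ip v{x-\delta(x)}-\|v\|^2/2}.
\]
Injectivity gives $\int f_X(\mathcal T(x))\det\nabla\mathcal T(x)\,dx\le1$. Combining these bounds yields
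\begin{equation}\label{eq:exp}
\EE\big[\mathbf 1_{\mathcal A}e^{\lambda\Psi(V)}\big]\le1,\qquad
\Psi(V)=-\ip S{V_\rho(Y)}-\frac\lambda2\|V_\rho(Y)\|^2+\frac{2\kappa}3\sum_id_\rho(Y_i).
\end{equation}

\emph{Step 2: all maps.} On $\mathcal A$, the quantity $\Psi(V)$ is a $CnD$-Lipschitz function of $V_\rho$ in the $C^1$ norm on $B(0,D)$. We build a $1/(nD)$-net in that norm by the classical argument for analytic functions \cite{kolmogorov}. Differentiating the Gaussian kernel and using the $L^2$ norms of the Hermite polynomials gives
\[
|\partial^\alpha V_\rho|\le2D\rho^{-|\alpha|}\sqrt{\alpha!}
\]
for every multi-index $\alpha$. Cover $B(0,D)$ by at most $(CD/\rho)^q$ cubes of side $\rho$. On a cube with center $y_0$, expand $V_\rho$ in powers of $(y-y_0)/\rho\in[-\frac12,\frac12]^q$. All coefficients have norm at most $2D$. The terms of degree above $k$ therefore have total $C^1$ norm at most $CD\rho^{-1}\sum_{j>k}j^q2^{-j}$. This is at most $1/(4nD)$ for $k=\lceil C\log(nD/\rho)\rceil$.

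Round the remaining coefficients, of which there are at most $(k+1)^q$, to precision $c\rho/(nDk^{q+1})$. Choose one member of $\cM_D$ for each list of rounded coefficients that occurs. This gives the required net, and the logarithm of its size is at most $C(D/\rho)^qk^{q+1}$. By \eqref{eq:exp}, Markov's inequality and a union bound, $\sup_{V\in\cM_D}\Psi(V)\le N$ on $\mathcal A$, apart from an event of probability at most $n^{-4}$.

\emph{Step 3: removing the smoothing.} On $\mathcal A$, Lemma \ref{lem:smooth}(i) and $\lambda\kappa d_\rho\le1$ give, at each point $Y_i$,
\[
|\ip{S_i}{V-V_\rho}|\le4D\rho\,d_\rho=\frac\kappa8d_\rho,\qquad
\frac\lambda2|V_\rho|^2\le\lambda|V|^2+16\lambda\rho^2d_\rho^2\le\frac14|V|^2+\frac\kappa{64}d_\rho .
\]
Since $\frac23-\frac18-\frac1{64}>\frac12$, the left side of \eqref{eq:uniform} is at most $\Psi(V)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

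Problem \eqref{eq:cc} is equivariant under translations and rotations. We may thus assume that $\mu$ is supported in $B(0,R)\cap(\R^r\times\{0\})$, and regard it as a distribution on $\R^r$. Write $X_i=(x_i,z_i)\in\R^r\times\R^{p-r}$, and let $x,z$ be the matrices with these rows. Then $z$ is standard Gaussian and independent of $x$, and $\delta_i=(Y_i,0)$, where
\begin{equation}\label{eq:t}
Y_i=t(x_i),\qquad t=\nabla\psi,\qquad \psi(y)=\log\int e^{\ip vy-|v|^2/2}\,d\mu(v).
\end{equation}
The matrix $\nabla t(y)$ is the posterior covariance given $x_i=y$. The posterior has density at least $e^{-2R|y|-R^2/2}$ with respect to $\mu$, and $\mu$ has nonsingular covariance in $\R^r$. Consequently, for $r\ge1$,
\begin{equation}\label{eq:cov}
ce^{-2R|y|}I\preceq\nabla t(y)\preceq R^2I .
\end{equation}
In particular $t$ is injective, and the $Y_i$ are almost surely distinct.

\begin{proof}[Proof of the lower bound]
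The average row of $\hat U-\delta$ is the average of the vectors $X_i-\delta_i$. These are independent, identically distributed, centered, and not almost surely zero. Hence $\EE\|\hat U-\delta\|^2\ge\EE|X_1-\delta_1|^2>0$, and $\Reg\ge c/n$ for every rule and every $n$.

Now suppose $1\le r<p$. Let $\zeta\in\R^n$ be the first column of $z$, and put $\ell=n^{-1/r}$. Let $\mathcal I$ be the set of $i$ such that $|Y_i-Y_j|>2\ell$ for all $j\ne i$. If $|x_i|\le1$, then \eqref{eq:cov} gives $|t(y)-t(x_i)|\ge c\min\{|y-x_i|,1\}$ for every $y$. The density of $x_j$ is bounded. So, conditionally on such an $x_i$, each $j\ne i$ independently has $|Y_i-Y_j|\le2\ell$ with probability at most $C/n$. It follows that $\EE|\mathcal I|\ge cn$. Define
\[
g(y)=\sum_{i\in\mathcal I}\operatorname{sign}(\zeta_i)\,(\ell-|y-Y_i|)_+ .
\]
The summands have disjoint supports, so $g$ is $1$-Lipschitz and $|g|\le\ell\le1$. Since $\zeta$ is independent of $\mathcal I$,
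\[
\EE\ip\zeta{g(Y)}=\ell\,\EE\sum_{i\in\mathcal I}|\zeta_i|\ge c_1n\ell .
\]
For $0<\alpha\le1$, the map $V(y,s,s')=(\alpha y,\ s/\alpha-2g(y),\ 0)$ on $\R^r\times\R\times\R^{p-r-1}$ is monotone, because $\alpha|\Delta y|^2+|\Delta s|^2/\alpha\ge2|\Delta y||\Delta s|$. Let $\hat Y$ be the first $r$ columns of $\hat U$, and let $v$ be the next column. Proposition \ref{prop:range} gives
\[
2\ip\zeta{g(\hat Y)}\le\alpha\ip{x-\hat Y}{\hat Y}+\alpha^{-1}\ip{\zeta-v}{v}+2\ip v{g(\hat Y)},
\]
and therefore
\[
2\ip\zeta{g(Y)}\le\frac\alpha4\|x\|^2+\alpha^{-1}\|\zeta\|\|v\|+2\sqrt n\,\|v\|+2\|\zeta\|\|\hat Y-Y\|.
\]
Put $\tau^2=\EE\|\hat U-\delta\|^2/n$. Both $\|v\|$ and $\|\hat Y-Y\|$ are at most $\|\hat U-\delta\|$. Taking expectations and applying Cauchy--Schwarz gives $2c_1\ell\le C\alpha+5\tau/\alpha$. The choice $\alpha=c_1\ell/C$ yields $\tau\ge c\ell^2$. Thus $\Reg\ge cn^{-4/r}$ for every rule.
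\end{proof}

\begin{proof}[Proof of the upper bound]
If $r=0$, fusing all rows gives regret $1/n$. Assume $r\ge1$. We write $A\lesssim B$ for $A\le Ce^{C\sqrt{\log n}}B$.

Choose $D=C\sqrt{\log n}\ge R+1$ so that $\max_i|x_i|\le D-R$ with probability at least $1-n^{-4}$. By \eqref{eq:cov}, there is $\kappa\le1$ with $\kappa^{-1}\lesssim1$ and $\nabla t\succeq\kappa I$ on $B(0,D+1)$. Let $\rho=\kappa/(32D)$. We first construct conductances $a$, depending only on $x$, whose walk averages the noise $z$. We then add conductances to reproduce $Y$.

\emph{Step 1: a multiscale graph.} Put $s_0=\rho/(4\sqrt r\max\{1,R^2\})$ and $j_*=\lceil r^{-1}\log_2n\rceil$. For $0\le j\le j_*$, consider the cubes of the grid $2^{-j}s_0\mathbb Z^r$ that meet $B(0,D)$. There are $\lesssim2^{jr}$ such level-$j$ cubes. Each cube and its image under $t$ have diameter at most $\ell_j=2^{-j}\rho/4$. In particular, all the cubes lie in $B(0,D+1)$.

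For a cube $Q$, let $n_Q$ count the $x_i$ in $Q$, let $m_Q=\EE n_Q$, and let $Q^\circ$ be the level-$0$ cube containing $Q$. Call a level-$j$ cube \emph{regular} if
\[
n_Q\le\Lambda2^{-jr}n_{Q^\circ},\qquad\Lambda=C_0\log^2n,
\]
where $C_0$ is a large constant. Let $\Pi_j$ be the orthogonal projection on $\R^n$ that averages the coordinates within each nonempty regular level-$j$ cube and fixes all other coordinates. Then $I-\Pi_j$ is the Laplacian with conductance $1/n_Q$ between any two points in such a cube $Q$. Define $a$ by
\[
L_a=\epsilon\sum_{j=0}^{j_*}4^j(I-\Pi_j),
\]
where $\epsilon>0$ is chosen in the next step.

\emph{Step 2: the force exerted by this graph.} Fix $V\in\cM_D$. By Lemma \ref{lem:smooth}(ii), a nonempty regular level-$j$ cube $Q$ contributes to $\ip{(I-\Pi_j)Y}{V(Y)}$ the amount
\[
\frac1{n_Q}\sum_{\substack{i<k\\x_i,x_k\in Q}}\ip{Y_i-Y_k}{V(Y_i)-V(Y_k)}
\le\frac{Cn_Q\ell_j^2}{(2^{-j}s_0)^r}\int_Qd_{2\ell_j}\circ t
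\le\frac{C\Lambda n_{Q^\circ}\ell_j^2}{s_0^r}\int_Qd_{2\ell_j}\circ t .
\]
Sum over the regular cubes inside a given $Q^\circ$. For every $x_i\in Q^\circ$, a change of variables and Lemma \ref{lem:smooth}(iii) give
\[
\int_{Q^\circ}d_{2\ell_j}\circ t\le\kappa^{-r}\int_{B(Y_i,\rho)}d_{2\ell_j}\le C\kappa^{-r}\rho^rd_\rho(Y_i).
\]
We have $\rho/s_0\le C$ and $4^j\ell_j^2\le1$. Summing over $Q^\circ$ therefore gives
\[
4^j\ip{(I-\Pi_j)Y}{V(Y)}\le C_1\Lambda\kappa^{-r}\sum_id_\rho(Y_i).
\]
Set $\epsilon=\kappa^{r+1}/(2C_1\Lambda(j_*+1))$. Then $\epsilon^{-1}\lesssim1$, and for every $x$ and every $V\in\cM_D$,
\begin{equation}\label{eq:force}
\ip{L_aY}{V(Y)}\le\frac\kappa2\sum_id_\rho(Y_i).
\end{equation}

\emph{Step 3: its spectrum.} The logarithm of the density of $x_i$ has gradient $t(y)-y$, whose norm is at most $2D$ on $B(0,D+1)$. The density thus varies by a factor of at most $2$ on a level-$0$ cube, so $m_Q\le2\cdot2^{-jr}m_{Q^\circ}$ at level $j$. Chernoff bounds show that, with probability at least $1-n^{-4}$, all cubes satisfy
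\[
n_Q\le2m_Q+C\log n,\qquad m_Q\le2n_Q+C\log n .
\]
On this event, a nonempty level-$j$ cube with $m_Q\ge1$ has
\[
n_Q\le C(\log n)\,m_Q\le C(\log n)2^{-jr}m_{Q^\circ}\le C(\log n)^22^{-jr}n_{Q^\circ},
\]
so it is regular if $C_0$ is large enough. The expected number of points in level-$j$ cubes with $m_Q<1$ is at most the number of level-$j$ cubes. The rank $\nu_j$ of $\Pi_j$ is at most the number of level-$j$ cubes plus the number of points outside the regular ones. Hence $\EE\nu_j\lesssim2^{jr}$.

Since $L_a\succeq\epsilon4^j(I-\Pi_j)$, at most $\nu_j$ eigenvalues of $L_a$ are smaller than $\epsilon4^j$. Grouping the eigenvalues by size gives
\begin{equation}\label{eq:trace}
\EE\tr(P_a^2)\le\EE\nu_0+\sum_{j=1}^{j_*}\frac{\EE\nu_j}{(\epsilon4^{j-1})^2}+\frac n{(\epsilon4^{j_*})^2}\lesssim\max\{1,n^{1-4/r}\}.
\end{equation}

\emph{Step 4: completing the graph.} Apply Lemma \ref{lem:uniform} to $x$, with $q=r$ and $\eta=0$. By \eqref{eq:force} and Lemma \ref{lem:dual}, for all $x$ outside an event of probability $2n^{-4}$, there is $b=b(x)\ge a$ with
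\[
\|P_bx-Y\|^2\le2N+1\lesssim1 .
\]
On the exceptional event, take $b=a$ and use $\|P_bx-Y\|^2\le2\|x\|^2+2nR^2$. By Cauchy--Schwarz, this event contributes $O(1)$ to the expectation.

By Proposition \ref{prop:range}, the matrix $P_bX=(P_bx,P_bz)$ is attainable. The conductances $b$ do not depend on $z$, so
\[
\EE\big[\dist^2(\delta,\cR(X))\mid x\big]\le\|P_bx-Y\|^2+(p-r)\tr(P_b^2).
\]
Since $L_b\succeq L_a$, comparison of ordered eigenvalues gives $\tr(P_b^2)\le\tr(P_a^2)$. By \eqref{eq:dist} and \eqref{eq:trace},
\[
np\,\Reg_n^*\lesssim1+(p-r)\max\{1,n^{1-4/r}\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

\begin{proof}
Let $f$ be the density of $X_1$. Define $\psi$ and $t$ by \eqref{eq:t}, now on $\R^p$. Then $\delta_i=t(X_i)$, $|t|\le R$, $0\preceq\nabla t\preceq R^2I$, and $\nabla f=(t-y)f$. Choose $D=C\sqrt{\log n}\ge R+1$ so that $\max_i|X_i|\le D$ with probability at least $1-n^{-4}$. Let $\mathcal V$ be the set of maps $v:\R^p\to\R^p$ that are constant on cells and satisfy $|v|\le D$. Write $[v]_F$ for the jump of $v$ across a facet $F$ in the direction of its normal $\nu$.

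\emph{Step 1: cells fuse.} For cellwise constant $v$, the objective \eqref{eq:cc} at $v(X)$, divided by $n$, is
\[
J_n(v)=\frac1{2n}\sum_i|v(X_i)-X_i|^2+\sum_{F\in\mathcal F_n}\frac{W_F}n|[v]_F|,
\]
where $\mathcal F_n$ is the set of facets between two occupied cells. Let $\hat v$ minimize $J_n$, with value zero on empty cells. Its optimality condition on an occupied cell $A$ is $n_A(\bar X_A-\hat v_A)=\sum_BW_Fz_{AB}$. Here $\bar X_A$ is the average observation in $A$, the sum is over occupied cells $B$ sharing a facet $F$ with $A$, and the $z_{AB}$ are subgradients as in \eqref{eq:kkt}.

Set $z_{ij}=z_{AB}$ between cells and $z_{ij}=(X_i-X_j)/|X_i-X_j|$ within cells. For $X_i\in A$, the right side of \eqref{eq:kkt} is then $(\bar X_A-\hat v_A)+(X_i-\bar X_A)=X_i-\hat v_A$. Hence $\hat U=\hat v(X)$, and $\hat v\in\mathcal V$ whenever $\max_i|X_i|\le D$.

\emph{Step 2: the population objective.} Define
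\[
J(v)=\frac12\int|v-y|^2f+\sum_F|[v]_F|\int_Ff,\qquad M(v)=\int|v-t|^2f .
\]
The divergence theorem on each cell gives
\[
\sum_F\ip{[v]_F}{\nu}\int_Ff=-\int\ip v{\nabla f}=\int\ip v{y-t}f .
\]
Therefore, with $J_0=\frac12\int(|y|^2-|t|^2)f$,
\begin{equation}\label{eq:sure}
J(v)\ge\tfrac12M(v)+J_0\qquad(v\in\mathcal V).
\end{equation}
Equality holds if $v$ is the gradient of a convex function, since each jump is then a nonnegative multiple of $\nu$.

\emph{Step 3: approximation.} Take all tangent planes of $\psi$ at points of $B(0,D+1)$. Round their intercepts and the coordinates of their slopes toward zero, to multiples of $2R/K$. This leaves finitely many affine functions; let $\psi_K$ be their maximum. Two of them with different slopes agree only on a hyperplane of our arrangement. Thus $v^*=\nabla\psi_K$ belongs to $\mathcal V$, satisfies $|v^*|\le R$, and gives equality in \eqref{eq:sure}.

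On $B(0,D+1)$ we have $|\psi_K-\psi|\le\beta:=CD/K$, and $\beta\le1$ for large $n$. For $|y|\le D$ and $|e|=\sqrt\beta$, convexity gives
\[
\ip{v^*(y)}e\le\psi_K(y+e)-\psi_K(y)\le\ip{t(y)}e+R^2\beta/2+2\beta .
\]
Hence $|v^*-t|^2\le C\beta$ almost everywhere on $B(0,D)$, and $M(v^*)\le CD/K+Cn^{-4}$.

\emph{Step 4: sampling error.} Let $M_n(v)=n^{-1}\sum_i|v(X_i)-t(X_i)|^2$, and put
\[
Z=\sup_{v\in\mathcal V}\big(|J_n(v)-J(v)|+|M_n(v)-M(v)|\big).
\]
We claim that $\EE Z\le CD^2K^{C_p}n^{-1/3}$, where $C_p$ denotes a constant depending only on $p$.

Each cell lies in a unit lattice cube. Each such cube meets at most $K^{C_p}$ hyperplanes, and so contains at most $K^{C_p}$ cells and facets after enlarging $C_p$. By Cramer's rule, the coordinates of each vertex are rational with a common denominator at most $p!K^p$. Every cell contains a nondegenerate simplex with such vertices, so its volume is at least $K^{-C_p}$. We also have
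\[
ce^{-(|y|+R)^2/2}\le f(y)\le Ce^{-(|y|-R)_+^2/2},\qquad|\nabla f(y)|\le(|y|+R)f(y).
\]
There are three errors to bound.
\begin{itemize}
\item After expanding the squares, the quadratic terms involve the empirical averages of $1$, $y$, $t$, $|y|^2$ and $|t|^2$ restricted to each cell $A$. The coefficients are at most $CD^2$. Each average has expected absolute error at most $Cn^{-1/2}\big(\int_A(1+|y|)^4f\big)^{1/2}$.
\item As an estimate of $\int_Ff$, the quantity $W_F/n$ has bias at most $Ch\sup|\nabla f|$ and variance at most $C(nh)^{-1}\sup f$. The suprema are over the slab. Its coefficient is at most $2D$.
\item A cell $A$ is empty with probability at most $\exp(-n\int_Af)\le(n\int_Af)^{-1/2}$. The facets omitted for this reason contribute at most $CDK^{C_p}n^{-1/2}\sup_Af/\sqrt{\inf_Af}$ in expectation.
\end{itemize}
The bounds on $f$ make all three estimates summable over the unit lattice cubes. With $h=n^{-1/3}$, the claim follows.

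\emph{Step 5: conclusion.} When $\max_i|X_i|\le D$, the inequality \eqref{eq:sure} and $J_n(\hat v)\le J_n(v^*)$ give
\[
M_n(\hat v)\le2(J(\hat v)-J_0)+Z\le2(J(v^*)-J_0)+5Z=M(v^*)+5Z .
\]
The complementary event contributes $O(n^{-2})$ to $\EE M_n(\hat v)$, since $\|\hat U\|\le\|X\|$. Thus
\[
\Reg\le CD/K+CD^2K^{C_p}n^{-1/3}.
\]
Taking $c_p=1/(3C_p+3)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}

\begin{proof}
(a) Put $\eta=\kappa=n^{-1/(p+2)}$ and $Y=\delta+\eta X$. The map $X\mapsto Y$ has Jacobian at least $\eta I$ and is injective. So $Y$ has a density, and its rows are almost surely distinct. Choose $D=C\sqrt{\log n}$ so that $\max_i|X_i|\le D-R$ with probability at least $1-n^{-4}$. This event implies the event $\mathcal A$ of Lemma \ref{lem:uniform}, with $q=p$. Since $X-Y=S-\eta X$, with probability at least $1-2n^{-4}$ every $V\in\cM_D$ satisfies
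\[
-\ip{X-Y}{V(Y)}-\frac12\|V(Y)\|^2\le N+\eta\ip X{V(Y)}-\frac14\|V(Y)\|^2\le N+\eta^2\|X\|^2 .
\]
Lemma \ref{lem:dual} with $a=0$ and Proposition \ref{prop:range} then give
\[
\dist^2(\delta,\cR(X))\le4N+6\eta^2\|X\|^2,\qquad N\le Cn^{p/(p+2)}(\log n)^{2p+2}.
\]
On the exceptional event, use $X\in\cR(X)$ and $\EE\|X-\delta\|^4\le Cn^2$. Taking expectations in \eqref{eq:dist} proves (a).

(b) We use the separation argument of classical decision theory \cite{wald}. Projecting $T$ onto $\Theta$ cannot increase its loss, so assume $T\in\Theta$. Let $r_T(U)$ and $r_\Phi(U)$ be the mean squared errors, divided by $np$, of $T$ and of an affinity rule. These functions are continuous on the compact set $\Theta$, by dominated convergence and $\|\hat U\|\le\|X\|$.

Suppose that no finite convex combination of the functions $r_\Phi-r_T$ lies in the open convex set $\{g\in C(\Theta):\max g<2\varepsilon_n\}$. The Hahn--Banach theorem gives a nonzero measure separating the two sets. It is nonnegative, because the open set is stable under subtraction of nonnegative functions. Normalizing gives a prior $\Pi$ with $\int(r_\Phi-r_T)\,d\Pi\ge2\varepsilon_n$ for every rule. But $\int r_T\,d\Pi$ is at least the Bayes risk of $\Pi$, so this contradicts (a).

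(c) Fix $U\in\Theta$ whose rows are at mutual distance more than $2\ell$, where $\ell=cn^{-1/p}$. Define
\[
g(y)=\sum_i(\ell-|y-U_i|)_+\,\frac{E_i}{|E_i|}.
\]
This map is $1$-Lipschitz, so $V(y)=y-g(y)$ is monotone and $2$-Lipschitz. For any weights, put $\Delta=\hat U-U$. Proposition \ref{prop:range} gives
\[
0\le\ip{E-\Delta}{V(\hat U)}\le\ip EU-\ell\sum_i|E_i|+\|\Delta\|\big(2\|E\|+\|X\|+\ell\sqrt n\big).
\]
Taking expectations and applying Cauchy--Schwarz yields $\EE_U\|\Delta\|^2\ge cn\ell^2$. On the other hand, the prior concentrated at $U$ has Bayes risk zero, and the constant estimator $T=U$ has risk zero at $U$. After decreasing $c$, this proves (c).
\end{proof}

\end{document}
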